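# A Poisson Transfer Principle in Pair Correlation Function Estimation for Weakly Dependent Cox and Gibbs Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Least-squares cross-validation and other methods for the pair correlation function treat the lags between events as if they were an independent sample. This article justifies that practice at the level of the joint law of all lags up to a fixed length. We consider finite-range Gibbs processes in a random environment, a class that includes Cox processes, under moment, continuity, nondegeneracy and fourth-order decay conditions. When the lags are rounded to cells whose expected counts grow like an arbitrarily small power of the window area, their law is contiguous to that of independent Poisson counts. With an exponential moment, any rate of growth suffices. Limit laws also transfer for statistics that are asymptotically independent of the coarse counts. For vector lags of stationary Poisson and Matérn type I processes the resolution threshold is sharp. Applications to cross-validation and to simultaneous confidence bands are given.

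KEY WORDS: Contiguity, Least-Squares Cross-Validation, Pair Correlation Function, Poisson Approximation.

# 1. INTRODUCTION

Let $N$ be a simple point process in the plane, observed in a window $D$ of area $|D|$. Write $\lambda$ for its intensity and $\lambda_k$ for its $k$th-order product density. The process is second-order intensity reweighted stationary (SOIRS) if $\lambda_2(x,y)=\lambda(x)\lambda(y)g(y-x)$, and $g$ is then its pair correlation function (PCF). With a kernel $k$ and a bandwidth $h$, the PCF is estimated by

$$\hat g(u;h)=\sum_{x\ne y\in N\cap D}\frac{k[(u-y+x)/h]}{h^2\gamma(y-x)},\qquad \gamma(u)=\int_{D\cap(D-u)}\lambda(x)\lambda(x+u)\,dx. \tag{1}$$

For stationary $N$ this is the usual translation-corrected estimator. The general weights are those of Shaw, Møller and Waagepetersen (2021).

Estimator (1) is a weighted density estimator applied to the lags $y-x$, and much of the methodology rests on this analogy. The variance formula of Stoyan, Bertram and Wendrock (1993) treats pair counts as Poisson variables. Guan (2007) selected $h$ by least-squares cross-validation (LSCV), with a pair of events in the role of one observation, and showed that the criterion has asymptotically the right mean.

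The lags, however, are far from independent. A positive fraction of the pairs share an event with another pair, and every triangle of events gives an exact linear relation among three lags. Even for a stationary Poisson process, the number of pairs within distance $r$ has limiting variance-to-mean ratio $1+2\pi\lambda r^2$.

Existing theory deals with this dependence in two ways. Poisson limits for interpoint distances, from Silverman and Brown (1978) to Decreusefond, Schulte and Thäle (2016), concern rare pairs, which seldom overlap. For a fixed range of lags, statistics are analyzed one at a time. Examples are the central limit theorems of Heinrich and Klein (2011) and Biscio and Lavancier (2016), which use cumulants of all orders. To our knowledge, the joint law of the lags in a fixed range has not been compared with that of an independent sample. The nearest result in spirit is the contiguity theorem of Han and Niles-Weed (2024), which concerns randomly permuted independent observations.

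This article makes that comparison. Under conditions (2)–(8) below, Theorem 1 shows that the rounded lags are contiguous to a Poisson process, and that their dependence is asymptotically confined to the coarse counts. Every statement about them that holds with probability tending to one in the Poisson model therefore holds for $N$. Under an exponential moment condition, the rounding may use cells of side $h$ with $|D|h^2\to\infty$, which is also the condition for the variance of (1) to vanish. Theorem 2 shows that, for stationary processes with a finite dependence range that contain triangles, the two laws separate completely when $|D|h^2\to0$. Section 4 checks the conditions for standard models and gives two applications.

# 2. THE TRANSFER PRINCIPLE

Let $D_n$ be bounded windows, write $v=|D_n|$, and assume

$$v\to\infty,\qquad |\{x:\operatorname{dist}(x,\partial D_n)\le t\}|=o(v)\ \text{ for every }t>0. \tag{2}$$

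Fix $r>0$ and a Borel set $S$ of positive area in the half-disc $\{u:\|u\|\le r,\ u_1>0\}$. Using half of the disc counts each pair once. For a hard-core process we also remove the forbidden lags from $S$. Let $L_n$ be the point process of the lags $y-x\in S$ with $x,y\in N\cap D_n$. Its intensity is

$$\mu_n(u)=\int_{D_n\cap(D_n-u)}\lambda_2(x,x+u)\,dx,$$

which equals $\gamma(u)g(u)$ in the SOIRS case.

Let $\mathcal B_1,\mathcal B_2,\dots$ be successively finer finite partitions of $S$ into cells of positive area. Half-annuli are allowed, and correspond to recording distances only. Obtain $\tilde L_n$ from $L_n$ by redrawing each lag independently within its own cell of $\mathcal B_n$, with density proportional to $\mu_n$. The cell counts are unchanged. Let $P_n$ be the law of $\tilde L_n$, and let $Q_n$ be the law of a Poisson process on $S$ with intensity $\mu_n$. Then $dP_n/dQ_n$ is the likelihood ratio of the cell counts. Finally, let $Z_{n,K}$ be the vector of counts in the cells of $\mathcal B_K$, each standardized by its mean and variance under $Q_n$.

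We assume that, given a random environment $\mathcal E$, the process $N$ is Gibbs with a conditional intensity $\beta$ that may depend on $\mathcal E$. That is, for nonnegative $\varphi$,

$$E\Big[\sum_{x\in N}\varphi(x,N\setminus\{x\})\,\Big|\,\mathcal E\Big]=E\Big[\int\beta(x,N)\varphi(x,N)\,dx\,\Big|\,\mathcal E\Big]. \tag{3}$$

Equivalently, given $\mathcal E$ and the configuration $X$ outside a bounded set, the events inside have density proportional to $\prod_l\beta(x_l,X\cup\{x_1,\dots,x_{l-1}\})$ with respect to the unit-rate Poisson process (Georgii 1976; Nguyen and Zessin 1979). As usual, this product is symmetric in the $x_l$. We put

$$W(x,y)=\beta(x,N)\beta(y,N\cup\{x\}),$$

and use the version $\lambda_2=EW$ and its analogues for $\lambda_k$.

Write $b(x,t)$ for the closed disc with center $x$ and radius $t$. For a constant $R>r$ and an $\mathcal E$-measurable field $\Lambda$, we assume

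$$\beta(x,X)=\beta(x,X\cap b(x,R))\le\Lambda(x),\qquad \sup_xE\sup_{b(x,1)}\Lambda^p<\infty\ \text{ for all }p\ge1, \tag{4}$$

$$\lim_{s\to\infty}\ \sup_{x\in\mathbb R^2;\,u,u'\in S}\int_{\|y-x\|>s}|\lambda_4(x,x+u,y,y+u')-\lambda_2(x,x+u)\lambda_2(y,y+u')|\,dy=0, \tag{5}$$

$$\lim_{t\to0}\ \sup_x\int_{\|u\|\le r}E[W(x,x+u+t)-W(x,x+u)]^2\,du=0. \tag{6}$$

Condition (5) is a uniform counterpart of the fourth-order cumulant conditions of Guan (2007). Condition (6) is automatic for stationary models, because translation is continuous in $L^2$.

We also need room for isolated pairs. Call $b(z,2R)$ the *block* of the site $z\in10R\,\mathbb Z^2$. Call the site *open* if its block lies in $D_n$, $\Lambda\le1/\varepsilon$ on the block, and $\beta(x,\emptyset)\beta(y,\{x\})\ge\varepsilon$ whenever $x,y\in b(z,r)$ and $y-x\in S$. We assume that, for some $\varepsilon>0$,

$$\Pr(G_n)\to1,\qquad G_n=\{\text{at least }\varepsilon v\text{ sites are open}\}. \tag{7}$$

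The last condition concerns $\kappa_n=v\min_{B\in\mathcal B_n}|B|$, which has the order of the smallest expected cell count. For some $\delta>0$,

$$\text{either }\ \kappa_n\ge v^\delta,\qquad\text{or }\ \kappa_n\to\infty\ \text{ and }\ \sup_xEe^{\delta N(b(x,1))}<\infty. \tag{8}$$

*Theorem 1.* Assume (2)–(8). For every $\epsilon>0$ there are an integer $K$ and polynomials $q_n$, with degrees and coefficients bounded in $n$, such that

$$\limsup_{n\to\infty}E_{Q_n}\Big|\frac{dP_n}{dQ_n}-q_n(Z_{n,K})^2\Big|\le\epsilon. \tag{9}$$

Moreover, the following hold.

(a) $P_n$ is contiguous to $Q_n$: if $Q_n(A_n)\to0$, then $P_n(A_n)\to0$.

(b) If $\operatorname{Cov}_{Q_n}[1_{A_n},\varphi(Z_{n,K})]\to0$ for every $K$ and every bounded continuous $\varphi$, then $P_n(A_n)-Q_n(A_n)\to0$.

(c) If $K_n\le n$ and $K_n\to\infty$, however slowly, then redrawing the lags within the cells of $\mathcal B_{K_n}$ gives a law whose total variation distance from $P_n$ tends to zero.

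*Proof.* Inserting a pair of events creates its own lag and also lags to neighboring events. We show that the latter are hidden among the lags of isolated pairs elsewhere in the window. This controls the effect of leaving out one lag, and a chaos expansion then controls the whole law. The extraction of an independent component in Step 1 is akin to that of Penrose and Peres (2011). Measuring distance from the Poisson law through the effect of one added count follows Kontoyiannis, Harremoës and Johnson (2005).

Write $D=D_n$ and $G=G_n$. Let $B_1,\dots,B_M$ be the cells of $\mathcal B_n$, let $Y_j=L_n(B_j)$ and $\mu_j=EY_j$, and let $e_j$ be the $j$th unit vector. Throughout, $n$ is large and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The positive constants $c,C$ do not depend on $n$, $K$, locations or lags.

By (4), each $\lambda_k$ is bounded. Thus $W$ and the counts in discs of fixed radius have uniformly bounded moments of every order. Summing over the $O(v)$ unit squares that meet $D$ gives, for every $p$,

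$$\|\Sigma\|_p=O(v),\qquad\text{where }\ \Sigma=\sum_{z\in N\cap D}\ \sup_{b(z,2r)}\Lambda^2.$$

*Step 1: isolated pairs supply a Poisson component.* Split the open sites, by an $\mathcal E$-measurable rule, into families $\mathcal Z_1,\mathcal Z_2$ whose sizes differ by at most one. Let $\mathcal F_i$ be generated by $\mathcal E$ and the events outside the blocks of $\mathcal Z_i$. By (3) and (4), the contents of these blocks are independent given $\mathcal F_i$.

Giving the empty configuration weight one, the normalizing constant of a block is at most $\exp(4\pi R^2/\varepsilon)$. Hence the block of $z$ is empty with conditional probability at least $c$. With conditional probability at least $c|B_k|$, it contains exactly two events, both in $b(z,r)$, with lag in $B_k$. These two events form no other lag in $S$. On an empty open block we have $W(x,x+u)\ge\varepsilon$ for a set of $x$ of area at least $r^2$. Together with (4) and (7), this gives

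$$cv\le\mu_n(u)\le Cv,\qquad u\in S. \tag{10}$$

Let a *fair draw* produce, with equal probabilities, either nothing or one lag uniform on $S$. Given $\mathcal F_i$, the contributions to $Y$ from pairs meeting the different blocks are independent. The law of each is a mixture in which a fair draw has weight at least $c$. So on $G$, except with conditional probability $e^{-cv}$, the vector $Y$ contains $m^2$ fair draws independent of the remaining contributions. Here $m$ is a nonrandom multiple of four of order $\sqrt v$.

Arrange these draws in $m$ groups of $m$. Each group produces a binomial$(m,1/2)$ number of uniform lags. This law has the same mean and variance as $m/4+\text{Poisson}(m/4)$. By Stirling's formula, the ratio of their probabilities at $t$ tends to one uniformly over $|t-m/2|\le m^{3/5}$. Each law has mass $O(\exp(-cm^{1/5}))$ outside this range. Up to that error, the binomial law is therefore an equal mixture of the shifted Poisson law and some other law. At least $m/4$ groups use the Poisson part, except with probability $e^{-cm}$. They supply an independent Poisson$(m^2/16)$ number of uniform lags.

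By maximal coupling, we can now enlarge the probability space to carry count vectors $V_i,\Pi_i$, $i=1,2$, such that

$$\Pr(G\cap\{Y\ne V_i+\Pi_i\})=O(v^{-p})\quad\text{for every }p. \tag{11}$$

Here $\Pi_i$ is independent of $(\mathcal F_i,V_i)$ and has independent Poisson coordinates, whose nonrandom means satisfy $cv|B_k|\le\theta_k\le Cv|B_k|$.

*Step 2: inserting a pair.* Let $w(x,u)=W(x,x+u)1\{x,x+u\in D\}$. Inserting $x$ and $x+u$ in $D$, with $u\in B_j$, changes $Y$ to $Y+e_j+\eta(x,u)$, where

$$\eta_k(x,u)=N(D\cap(x+B_k^\pm))+N(D\cap(x+u+B_k^\pm)),\qquad B_k^\pm=B_k\cup(-B_k).$$

Two applications of (3) give, for $|\varphi|\le1$,

$$E[1_GY_j\varphi(Y-e_j)]=E\Big[1_G\int_{B_j}\!\int w(x,u)\,\varphi(Y+\eta(x,u))\,dx\,du\Big]. \tag{12}$$

Integrating over $x$ separately for each event counted by $\eta_k$ gives the pathwise bound

$$\int w(x,u)\eta_k(x,u)\,dx\le4|B_k|\Sigma. \tag{13}$$

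Put $\chi_1(x)=\min\{1,(\operatorname{dist}(x,\mathcal Z_1)-4R)_+/R\}$ and $\chi_2=1-\chi_1$. These functions have Lipschitz constant $1/R$. Where $\chi_i(x)>0$, the point $x$ is more than $4R$ from $\mathcal Z_i$, so $w(x,u)$ and $\eta(x,u)$ are $\mathcal F_i$-measurable there.

Let $\Pi$ have the law of $\Pi_i$. For fixed count vectors $\eta,\eta'$, write $|\eta|=\sum_k\eta_k$ and define

$$\ell_\eta(\Pi)=\prod_k\frac{(\Pi_k)_{\eta_k}}{\theta_k^{\eta_k}},\qquad J_\eta(\Pi)=\sum_k\eta_k\frac{\Pi_k-\theta_k}{\theta_k},\qquad\langle\eta,\eta'\rangle=\sum_k\frac{\eta_k\eta'_k}{\theta_k},$$

where $(\cdot)_l$ is the falling factorial. The function $\ell_\eta$ is the likelihood ratio of $\Pi+\eta$ to $\Pi$. Put $t=\langle\eta,\eta'\rangle$. Then $E\ell_\eta J_{\eta'}=EJ_\eta J_{\eta'}=t$, and Vandermonde's identity gives

$$E\ell_\eta\ell_{\eta'}=\prod_k\sum_{l\ge0}\frac{(\eta_k)_l(\eta_k')_l}{l!\,\theta_k^l}\le e^t.$$

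Thus the remainder $H_\eta=\ell_\eta-1-J_\eta$ satisfies

$$EH_\eta H_{\eta'}\le e^t-1-t\le t^2e^t. \tag{14}$$

Next we truncate. Let $\tau=\min(\kappa_n,v^{1/4})^{-1/2}$, which tends to zero. Let $I=I(x,u)$ be the indicator that $\eta_k(x,u)\le\tau\theta_k$ for all $k$. Under the first alternative in (8), require also that $|\eta(x,u)|\le1/\tau$. We claim that

$$\Pr(I=0)=O(v^{-3}),\qquad\|Ie^{\tau|\eta|}\|_2\le C. \tag{15}$$

The second bound follows from the definition of $I$, or from the exponential moment in (8) and $|\eta|\le2N(b(x,2r))$.

For the first, note that $\min_k\tau\theta_k\to\infty$. If $|B_k|\le v^{-1/2}$, then $\eta_k>\tau\theta_k$ requires at least seven events in a set of area at most $4|B_k|$. This has probability at most $C|B_k|^7\le C|B_k|v^{-3}$, which we sum over $k$. Every other violation requires $|\eta|$ to exceed a fixed positive power of $v$, and is covered by the moment bounds. This proves (15).

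Define

$$\psi(u)=\sum_{i=1}^2\int\chi_i\,w\,I\,\ell_\eta(\Pi_i)\,dx=a(u)+J(u)+H(u),$$

where

$$a(u)=\int w\,dx,\qquad J(u)=\sum_i\int\chi_iwJ_\eta(\Pi_i)\,dx,$$

$$H(u)=\sum_i\int\chi_iw\big[IH_\eta(\Pi_i)-(1-I)\{1+J_\eta(\Pi_i)\}\big]dx.$$

We claim that, uniformly in $u\in S$,

$$Ea(u)=\mu_n(u),\qquad\operatorname{Var}a(u)=O(v),\qquad EJ(u)^2=O(v),\qquad EH(u)^2=o(v). \tag{16}$$

The first statement is the definition of $\mu_n$. When $\|x-y\|>R+2r$, the difference in (5) equals $\operatorname{Cov}[W(x,x+u),W(y,y+u')]$, and the second statement follows.

For the other two, treat each $i$ separately and condition on $\mathcal F_i$. Put $\nu_{ik}(u)=\int\chi_iw\eta_k\,dx$. By (13), the $i$th term of $J(u)$ has second moment

$$E\sum_k\nu_{ik}(u)^2/\theta_k\le CE\Sigma^2/v=O(v).$$

If $I(x',u)=1$, then $\langle\eta(x,u),\eta(x',u)\rangle\le\tau|\eta(x,u)|$. Also, (13) gives

$$\int w(x',u)\langle\eta(x,u),\eta(x',u)\rangle\,dx'\le C|\eta(x,u)|\,\Sigma/v.$$

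Hence (14), (15) and Hölder's inequality yield

$$E\Big[\int\chi_iwIH_\eta(\Pi_i)\,dx\Big]^2\le\frac{C\tau}v\int_DE\big[\Sigma\,w|\eta|^2Ie^{\tau|\eta|}\big]dx=O(\tau v).$$

Since $\theta_k\ge1$, the remaining part of $H(u)$ has $L^2$ norm at most $2\int\|w(1-I)(1+|\eta|)\|_2\,dx=O(v^{1/4})$. This proves (16). It also shows that each of the two summands defining $\psi(u)$ has $L^2$ norm $O(v)$.

Now insert the factor $I(\chi_1+\chi_2)$ in the right side of (12). In the $i$th term, replace $Y$ by $V_i+\Pi_i$, remove $\eta$ by using the likelihood ratio $\ell_\eta$ conditionally on $(\mathcal F_i,V_i)$, and replace $V_i+\Pi_i$ by $Y$ again. By (11), (15) and the Cauchy–Schwarz inequality,

$$\sup_{|\varphi|\le1}\Big|E[1_GY_j\varphi(Y-e_j)]-E\Big[1_G\,\varphi(Y)\int_{B_j}\psi\Big]\Big|\le C|B_j|v^{-1/2}. \tag{17}$$

*Step 3: dependence on the lag.* Let $\Phi=(\psi-\mu_n)/\sqrt v$ and $\bar\mu=\mu_n/v$, both extended by zero outside $S$. By (16), $\sup_uE\Phi(u)^2\le C$. We show that

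$$\lim_{\sigma\to0}\limsup_n\sup_{\|t\|\le\sigma}\int\Big(E[\Phi(u+t)-\Phi(u)]^2+[\bar\mu(u+t)-\bar\mu(u)]^2\Big)du=0. \tag{18}$$

Because $|S\triangle(S-t)|\to0$, we need only integrate over those $u$ for which $u$ and $u'=u+t$ both lie in $S$. Put

$$\Delta(x)=|w(x,u)-w(x,u')|+\sum_i|\chi_i(x-u)w(x-u,u)-\chi_i(x-u')w(x-u',u')|,$$

which vanishes outside $D$. By (2), (6), the symmetry of $W$ and the Lipschitz property of $\chi_i$, the quantity $v^{-1}\iint E\Delta(x)^2\,dx\,du$ tends to zero in the iterated limit of (18). This settles the term $\bar\mu$.

Let $\omega(s)$ denote the supremum in (5). For $s>R+2r$,

$$\operatorname{Var}[a(u)-a(u')]\le\pi s^2\int E\Delta(x)^2dx+4v\,\omega(s).$$

A change of variable in the second term of $\eta_k$ gives

$$\sum_k|\nu_{ik}(u)-\nu_{ik}(u')|\le\int N(b(x,r))\Delta(x)\,dx.$$

Conditioning on $\mathcal F_i$ and using (13) and Hölder's inequality, we obtain

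$$E[J(u)-J(u')]^2\le\frac Cv\sum_iE\Big[\Sigma\sum_k|\nu_{ik}(u)-\nu_{ik}(u')|\Big]\le C\int_D\|\Delta(x)\|_2\,dx.$$

Integrate these bounds over $u$, divide by $v$, take the iterated limit and then let $s\to\infty$. Since $H$ is negligible by (16), this proves (18).

Let $T_K$ be the operator on $L^2(S)$ that averages over the cells of $\mathcal B_K$. These are increasing orthogonal projections, so they converge strongly. The operator $U_\sigma$ on $L^2(S)$ that averages over discs of radius $\sigma$ is compact. Therefore $(T_n-T_K)U_\sigma\to0$ in operator norm as $n,K\to\infty$. By (18), $\Phi-U_\sigma\Phi$ and $\bar\mu-U_\sigma\bar\mu$ are small in mean square when $\sigma$ is small and $n$ is large. It follows that

$$\lim_{K\to\infty}\limsup_n\int_S\Big(E[T_n\Phi-T_K\Phi]^2+[T_n\bar\mu-T_K\bar\mu]^2\Big)du=0. \tag{19}$$

Let $\rho_j=\int_{B_j}\psi/\int_{B_j}\mu_n$, and let $\rho_j'$ be the same ratio for the cell of $\mathcal B_K$ containing $B_j$. Both are nonnegative, and on $B_j$,

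$$\rho_j=1+v^{-1/2}\frac{T_n\Phi}{T_n\bar\mu},\qquad\rho_j'=1+v^{-1/2}\frac{T_K\Phi}{T_K\bar\mu}.$$

Write $o_K(1)$ for a quantity that vanishes when $n\to\infty$ and then $K\to\infty$. From (10), (16) and (19),

$$\sum_j\mu_jE[(\rho_j-1)^2+(\rho_j'-1)^2]\le C,\qquad\sum_j\mu_jE(\rho_j-\rho_j')^2=o_K(1).$$

For $s,t\ge0$ we have $(\sqrt s-\sqrt t)^2\le2(s-t)^2+2|s-t||t-1|$, as is seen by separating the cases $t\ge1/2$ and $t<1/2$. Hence

$$\sum_j\mu_jE(\sqrt{\rho_j}-1)^2\le C,\qquad\sum_j\mu_jE\big(\sqrt{\rho_j}-\sqrt{\rho_j'}\big)^2=o_K(1). \tag{20}$$

*Step 4: from one lag to all lags.* Let $Q$ be the law of the cell counts under $Q_n$, and let $\|\cdot\|_Q$ be the norm of $L^2(Q)$. For a random variable $\rho\ge0$, put

$$F_\rho(y)=\big(E[\rho\,1_G1\{Y=y\}]/Q(y)\big)^{1/2},\qquad F=F_1.$$

The triangle inequality on each event $\{Y=y\}$ gives $\|F_\rho-F_{\rho'}\|_Q^2\le E(\sqrt\rho-\sqrt{\rho'})^2$. Since $(y_j+1)Q(y+e_j)=\mu_jQ(y)$, we also have

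$$\mu_jQ(y)F(y+e_j)^2=E[1_GY_j1\{Y-e_j=y\}].$$

Thus (17) and the inequality $(\sqrt s-\sqrt t)^2\le|s-t|$ imply

$$\sum_j\mu_j\|F(\cdot+e_j)-F_{\rho_j}\|_Q^2\to0.$$

Write $\nabla_jF=F(\cdot+e_j)-F$. Then (20) gives

$$\sum_j\mu_j\|\nabla_jF\|_Q^2\le C,\qquad\sum_j\mu_j\|\nabla_jF-(F_{\rho_j'}-F)\|_Q^2=o_K(1). \tag{21}$$

We now use the Poisson chaos expansion (Last and Penrose 2011). It states that $F=\sum_{p\ge0}I_p(f_p)$, where the multiple integrals $I_p$ are orthogonal, the kernels are

$$f_p(j_1,\dots,j_p)=E_Q[\nabla_{j_1}\cdots\nabla_{j_p}F]/p!,$$

and $\|I_p(f_p)\|_Q^2=p!\|f_p\|^2$. The last norm uses the weights $\mu_j$ in each argument. In particular, $\nabla_jF=\sum_{p\ge1}pI_{p-1}(f_p(j,\cdot))$. The first bound in (21) therefore reads

$$\sum_pp\,p!\|f_p\|^2\le C.$$

Let $\Gamma_l$ be the orthogonal projection that averages the $l$th argument over the cells of $\mathcal B_K$, with weights $\mu_j$. The function $F_{\rho_j'}-F$ depends on $j$ only through its cell in $\mathcal B_K$. Hence the second sum in (21) is at least

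$$\sum_{p\ge1}p\,p!\|f_p-\Gamma_1f_p\|^2=\sum_{p\ge1}p!\sum_{l=1}^p\|f_p-\Gamma_lf_p\|^2\ge\sum_{p\ge1}p!\|f_p-\Gamma_1\cdots\Gamma_pf_p\|^2.$$

Here we used that $f_p$ is symmetric and that the projections commute. Consequently

$$\Big\|F-\sum_{p\le d}I_p(\Gamma_1\cdots\Gamma_pf_p)\Big\|_Q^2\le o_K(1)+C/d.$$

The finite sum is a polynomial $q_n(Z_{n,K})$ of degree at most $d$ and norm at most one. Under $Q$, all moments of $Z_{n,K}$ converge to those of a standard normal vector. The Gram matrix of the monomials thus has a nonsingular limit, so the coefficients of $q_n$ are bounded. Finally,

$$\|(dP_n/dQ_n)^{1/2}-F\|_Q^2\le\Pr(G^c)\to0.$$

Taking $K$ and $d$ large and applying the Cauchy–Schwarz inequality proves (9).

By uniform integrability, the hypothesis of (b) extends from bounded $\varphi$ to monomials. Hence $\operatorname{Cov}_{Q_n}[1_{A_n},q_n(Z_{n,K})^2]\to0$, and (9) gives $\limsup_n|P_n(A_n)-Q_n(A_n)|\le2\epsilon$. This proves (b), of which (a) is a special case.

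The law in (c) has density $E_{Q_n}[dP_n/dQ_n\mid Z_{n,K_n}]$. Once $K_n\ge K$, this conditional expectation leaves $q_n(Z_{n,K})^2$ unchanged. It is also an $L^1$ contraction, so (c) follows from (9). □

# 3. THE RESOLUTION THRESHOLD

Some rounding is necessary. At fine resolution, triangles of events can be detected among the much more numerous accidental relations $u_1+u_2\approx u_3$. We use a centered triangle count, as Bubeck, Ding, Eldan and Rácz (2016) did to detect geometry in a graph.

*Theorem 2.* Assume (2). Let $N$ be stationary, with each product density bounded and with a finite dependence range. Suppose that, with positive probability, $N$ contains events $x,y,z$ with $y-x,\ z-y,\ z-x\in S$. Let $h_n$ be the largest diameter of a cell of $\mathcal B_n$. If $|D_n|h_n^2\to0$, then there are events $A_n$ with $P_n(A_n)\to1$ and $Q_n(A_n)\to0$.

*Proof.* Write $h=h_n$, and let $\bar u$ be a fixed representative of the cell containing $u$. Put

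$$\phi(u_1,u_2,u_3)=1\{\|\bar u_1+\bar u_2-\bar u_3\|\le3h\},\qquad T=\int\phi\,d(L_n-\mu_n)^{\otimes3}.$$

The statistic $T$ depends only on the cell counts. We have $\phi=1$ when $u_1+u_2=u_3$. With any two arguments fixed, the support of $\phi$ has area $O(h^2)$.

Divide the plane into unit squares. Let $\xi_z$ consist of the lags $y-x$ in $L_n$ for which $x$ lies in square $z$, and put $\bar\xi_z=\xi_z-E\xi_z$. Only $O(v)$ squares contribute, and

$$T=\sum_{z_1,z_2,z_3}t(z_1,z_2,z_3),\qquad t(z_1,z_2,z_3)=\int\phi\,d\bar\xi_{z_1}d\bar\xi_{z_2}d\bar\xi_{z_3}.$$

Since the product densities are bounded, $E\xi_z$ has a bounded density, $\xi_z(S)$ has bounded moments, and

$$E\Big(\int f\,d\xi_z\Big)^2\le E\Big[\xi_z(S)\int f^2d\xi_z\Big]\le C\int f^2du. \tag{22}$$

Call two indices *linked* if their squares lie within a fixed distance of each other. Choose the distance larger than $r$ and so large that $\xi_z$ is independent of the family of all terms not linked to it.

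Suppose one index of a triple is linked to neither of the others. Then $Et=0$, and conditioning on the other two terms and using (22) gives $Et^2\le Ch^2$. The product of two such terms has mean zero unless each of its six indices is linked to another. In that case the indices form at most three connected groups, which leaves $O(v^3)$ choices. The sum over all such triples therefore has second moment $O(v^3h^2)=o(v^2)$.

There remain $O(v)$ triples. Expand their centered factors. A term containing a factor $E\xi_z$ has expected absolute value $O(h^2)$, so these terms contribute $o_p(v)$. The terms $\int\phi\,d\xi_{z_1}d\xi_{z_2}d\xi_{z_3}$ are nonnegative, and their sum counts every triangle in $D_n$ of the kind described in the theorem. By (2), finite dependence and Chebyshev's inequality, there are at least $2cv$ such triangles with probability tending to one, for some $c>0$. Thus $P_n(T>cv)\to1$.

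Under $Q_n$, repeat the argument with independent Poisson processes $\xi_z$ having the same means. Only the last step changes. If one of three lags is a different point from the other two, integrating over it gives a factor $O(h^2)$. If all three are the same point $u$, then $\phi=1$ forces $\|u\|\le6h$. The uncentered terms now have total mean $O(vh^2)$, and so $Q_n(T>cv)\to0$. □

# 4. APPLICATIONS

### 4.1 Models

*Poisson and Cox processes.* Take $\beta(x,X)=\Lambda(x)$, the driving field. For a stationary Poisson process, (3)–(7) and the exponential moment in (8) are immediate. If $\Lambda$ is stationary, mixing, positive and continuous, then (7) follows from the ergodic theorem.

Consider the Poisson cluster process with Poisson cluster sizes and Gaussian dispersal. The local suprema of $\Lambda$ are bounded by shot noise with a bounded integrable response, and so have all exponential moments. This gives (4) and the exponential moment in (8). Each term of the difference in (5) involves a cluster meeting both pairs, and has Gaussian decay.

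For a log Gaussian Cox process with a continuous stationary field, Fernique's theorem gives (4). The integrand of (5) is bounded by a constant times the sum of four absolute covariances of the field. Thus (5) holds if the covariance is $O(\|x\|^{-s})$ for some $s>2$. Here the first alternative in (8) is used.

*Inhibition processes.* Matérn's type I process deletes every event of a Poisson process of rate $\lambda_0$ that has a neighbor within distance $r_0$, where we take $r_0<r$. Let the environment be the set $X_0$ of deleted events. Adding an isolated event changes nothing else, so Mecke's formula gives (3) with

$$\beta(x,X)=\lambda_01\{\operatorname{dist}(x,X\cup X_0)>r_0\}.$$

Take $S=\{r_0<\|u\|\le r,\ u_1>0\}$. Finite dependence gives (5) and (7), and the bound $\beta\le\lambda_0$ gives the moment conditions. Stationary Strauss and hard-core Gibbs processes are covered, with a trivial environment, whenever (5) holds.

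*Inhomogeneous processes.* Thin any of these processes independently, with a uniformly continuous retention probability $p(x)$ bounded away from zero. Adding the deleted events to the environment gives (3) and (4), with $W(x,y)$ replaced by $p(x)p(y)W(x,y)$. Conditions (5), (6) and (8) are inherited. An open site whose block was empty stays open for a smaller $\varepsilon$, so (7) follows from Step 1. Theorem 1 therefore applies to the resulting SOIRS processes. It does not cover interactions of infinite range, such as those of general determinantal processes.

Both theorems apply to the stationary Poisson and Matérn type I processes, with $S$ the half-disc and the half-annulus respectively. For cells of diameter of order $h_n$ and area of order $h_n^2$, their lags are thus contiguous to a Poisson process if $|D_n|h_n^2\to\infty$, and asymptotically singular to it if $|D_n|h_n^2\to0$.

### 4.2 Least-squares cross-validation

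For stationary processes, theorems on independent samples can be used without being proved again.

*Corollary 1.* Assume (2)–(8), that $N$ is stationary, and that the $D_n$ are convex with perimeter $O(\sqrt v)$. Suppose that a property of an unordered sample holds with probability tending to one for $m$ independent draws from the density $g/\int_Sg$ on $S$, as $m\to\infty$. Then it holds for $\tilde L_n$ with probability tending to one.

*Proof.* Let $Q_n'$ be the Poisson law with intensity $\mu_n'=\lambda^2vg$. The property holds with $Q_n'$-probability tending to one. The perimeter condition gives $\mu_n/\mu_n'=1+O(v^{-1/2})$ uniformly. Hence

$$E_{Q_n'}(dQ_n/dQ_n')^2=\exp\int_S\frac{(\mu_n-\mu_n')^2}{\mu_n'}=O(1).$$

Thus $Q_n$ is contiguous to $Q_n'$, and Theorem 1(a) completes the proof. □

For example, take the cells to be half-annuli, and let $t_1,\dots,t_m$ be the lengths of the lags in $\tilde L_n$. Each differs from an observed distance by at most the width of its cell. Let $f$ be the density of $\|u\|$ when $u$ has density $g/\int_Sg$. In the isotropic case $f(t)$ is proportional to $tg(t)$ on its support. Let $\hat f_h$ be the kernel density estimator based on the $t_i$, and let $\hat h$ minimize

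$$\int\hat f_h^2-\frac2m\sum_i\hat f_h^{-i}(t_i),$$

where $\hat f_h^{-i}$ omits $t_i$. Take the kernel to be a symmetric, compactly supported, Hölder continuous density with its maximum at zero. Stone (1984) proved that, for independent samples from any bounded density,

$$\frac{\int(\hat f_{\hat h}-f)^2}{\inf_{h>0}\int(\hat f_h-f)^2}\to1\quad\text{almost surely}.$$

Under the conditions of Corollary 1, the same limit holds in probability for the redrawn distances, with no smoothness assumption on $g$. This criterion omits only the lag of one pair. The criterion of Guan (2007) also omits the lags that share an event with that pair, so it is not a function of the lags alone and is not covered as it stands.

### 4.3 Simultaneous confidence bands

Theorem 1(b) also transfers probabilities that do not tend to zero or one. The next result uses only the observed cell counts.

*Corollary 2.* Assume (2)–(8), and let the number $M$ of cells tend to infinity. Fix $\alpha\in(0,1)$. From each $Y_j$, form an interval whose coverage for a Poisson mean is at least $(1-\alpha)^{1/M}$. Then the probability that all intervals cover their $\mu_j$ differs by $o(1)$ from its value for independent Poisson counts. In particular, it is at least $1-\alpha-o(1)$.

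*Proof.* Work under $Q_n$. Let $Y_j'=Y_j$ if the $j$th interval covers $\mu_j$. Otherwise, draw $Y_j'$ independently from the law of $Y_j$ given coverage. Then $Y'$ is independent of the event that all intervals cover.

Each interval fails with probability $O(1/M)$, and $\|Y_j-\mu_j\|_4\le C\sqrt{\mu_j}$. Hölder's inequality gives

$$E\sum_j|Y_j-Y_j'|\le CM^{-3/4}\sum_j\sqrt{\mu_j}\le CM^{-1/4}\sqrt v=o(\sqrt v).$$

Replacing $Y$ by $Y'$ therefore changes $Z_{n,K}$ by $o_p(1)$ for each fixed $K$, and Theorem 1(b) applies. □

For an SOIRS process with known intensity, $\mu_j/\int_{B_j}\gamma$ is the $\gamma$-weighted average of $g$ over $B_j$. Dividing the intervals by $\int_{B_j}\gamma$ gives a simultaneous band for these averages. The band requires neither resampling nor an estimate of the third- and fourth-order structure of $N$.
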